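# Provable Subspace Clustering: How Little SSC Does LRR Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Sparse Subspace Clustering (LRSSC) minimizes $\|C\|_*+\lambda\|C\|_1$ over self-representations of the data. Wang, Xu and Leng showed that it separates the subspaces under conditions that require $\lambda>\mu/\sigma$, where $\mu$ is an incoherence parameter and $\sigma$ is the smallest nonzero singular value of a cluster. We strengthen their theorem. For sufficiently incoherent, well-sampled clusters, separation already holds at $\lambda=(2+o(1))\mu/\sigma^2$, and neither the exponent nor the constant can be improved. For $m$ random points on each of several random $d$-dimensional subspaces, this lowers the certified weight by a factor of order $\sqrt{m/d}$, under a polynomial condition on $m$. We prove a matching lower bound when there are many subspaces. We also show that small weights force every cluster to be connected. Hence separation and connectivity hold together on a non-empty range of $\lambda$, which answers the question left open by Wang, Xu and Leng.

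## 1 Introduction

Large data sets often mix several sources, each with few degrees of freedom. Trajectories of moving objects and images of faces are standard examples. A *union of subspaces* models such data, and subspace clustering asks which points share a subspace.

Two well-known methods write each point as a combination of the data points. Sparse Subspace Clustering (SSC) [2] penalizes the $\ell_1$ norm of the coefficients. It separates subspaces under broad conditions [3], but it can break a cluster into pieces [4]. Low-Rank Representation (LRR) [5] penalizes the nuclear norm, and separates only independent subspaces [5, 6]. Wang, Xu and Leng [1] combined the two penalties into LRSSC. To our knowledge, their separation conditions remain the best available for this program.

Two questions remain. The first is how small the $\ell_1$ weight may be. The second, posed in [1], is whether some weights give separation and connectivity together. As You et al. [7] note in their study of the elastic net, the evidence for the connectivity of LRSSC has been experimental. Exact clustering is known for other procedures, such as SSC followed by a merging step [8] and thresholding on random data [9], but those results do not concern the LRSSC graph.

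This paper addresses both questions. The analysis in [1] bounds the dual variables using feasibility. We use their optimality too, and gain a second factor of $\sigma$. We also show that the zero-diagonal constraint makes each connected component cost at least twice the rank of its data in nuclear norm. At the newly certified weights, splitting a cluster is therefore too expensive.

## 2 Problem Setup

**Notations:** The unit-norm columns of $X=[X^{(1)},\dots,X^{(L)}]\in\mathbb R^{n\times N}$ come from $L\ge2$ subspaces. The block $X^{(\ell)}$ has $N_\ell$ columns in a subspace $\mathcal S_\ell$ of dimension $d_\ell$. We assume that $X^{(\ell)}_{-k}$, the block without its $k$th column, spans $\mathcal S_\ell$ for every $k$. Put $\sigma_\ell=\sigma_{d_\ell}(X^{(\ell)})$, so that $\sigma_\ell^2\le N_\ell/d_\ell$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm.

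A generic block is written $Y=[y_1,\dots,y_m]$. It has rank $d$ and smallest nonzero singular value $\sigma$. Let $P$ be the projector onto its row space, and let $Q=I-P$. Then
$$p_k:=P_{kk}=\min\{\|c\|^2:Yc=y_k\}\le\sigma^{-2}.$$
The feasible set is $\mathcal F(Y)=\{C:YC=Y,\ \operatorname{diag}(C)=0\}$. Note that $YC=Y$ is equivalent to $PC=P$.

**Method:** For $\lambda>0$, the program of [1] is
$$\textbf{LRSSC}:\qquad \min_{C\in\mathcal F(X)}\ f(C):=\|C\|_*+\lambda\|C\|_1. \tag{1}$$
The *block problem* is (1) with $Y$ in place of $X$. Its optimal value is $F(Y)$.

**Criterion of success:** The affinity graph joins $i$ and $j$ when $|C_{ij}|+|C_{ji}|>0$. Let $C_{\rm off}$ be the part of $C$ outside the $L$ diagonal blocks.

**Definition 1.** *A matrix $C$ obeys the Self-Expressiveness Property (SEP) if $C_{\rm off}=0$. It clusters exactly if the connected components of its affinity graph are the $L$ true clusters.*

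## 3 Theoretic Guarantees

### 3.1 The Deterministic Setup

The first two definitions are those of [1].

**Definition 2** (Dual solutions). *A matrix $\Lambda=[\nu_1,\dots,\nu_m]$ is dual feasible for $Y$ if*
$$Y^T\Lambda=G+\lambda S+D,\qquad \|G\|\le1,\quad \|S\|_\infty\le1,\quad D\text{ diagonal}.$$
*It is a dual solution if it maximizes $\langle Y,\Lambda\rangle$ among such matrices. The dual solution of least Frobenius norm is $\Lambda^*=[\nu_1^*,\dots,\nu_m^*]$. Its columns lie in the span of $Y$.*

**Definition 3** (Minimax subspace incoherence). *With $\Lambda$ ranging over the dual solutions for $X^{(\ell)}$,*
$$\mu_\ell=\min_\Lambda\ \max_k\ \max_{x\in X\setminus X^{(\ell)}}\frac{|x^T\nu_k|}{\|\nu_k^*\|}.$$

This quantity depends on $\lambda$. For every $\lambda$ it is at most $\bar\mu:=\max_\ell\max_{x\in X\setminus X^{(\ell)}}\|\mathrm{Proj}_{\mathcal S_\ell}x\|$.

**Definition 4** (Representation cost). *With $u$ ranging over unit vectors in the span of $Y$,*
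$$\rho(Y)=\max_{k,u}\ \min\{\|c\|+\lambda\|c\|_1:\ Yc=u,\ c_k=0\}.$$

Our last quantity rests on the following fact.

**Lemma 1** (Least nuclear norm). *Every $C\in\mathcal F(Y)$ has $\|C\|_*\ge2d$. If $p:=\max_kp_k\le1/4$, then some $C_0\in\mathcal F(Y)$ satisfies*
$$\|C_0\|_*=2d,\qquad \|C_0\|_1\le2m\sqrt d,\qquad \|C_0-P\|_1\le d+3pm\sqrt d.$$

**Definition 5** ($\ell_1$ slack). *Let $\sigma\ge2$. With $a,b$ ranging over unit vectors in the row space of $Y$,*
$$\omega(Y)=\min_{\substack{C_0\in\mathcal F(Y)\\ \|C_0\|_*=2d}}\ \max_{a,b}\|C_0+ab^T\|_1\ -\min_{\substack{C\in\mathcal F(Y)\\ \|C\|_*\le4d}}\|C\|_1 .$$

Roughly, $\omega$ is the $\ell_1$ norm saved by doubling the nuclear norm budget. It does not depend on $\lambda$. We always have $0\le\omega\le2m\sqrt d$, because $\|ab^T\|_1\le m$ and each column of a feasible matrix has $\ell_1$ norm at least 1. Write $\rho_\ell=\rho(X^{(\ell)})$ and $\omega_\ell=\omega(X^{(\ell)})$.

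**Theorem 1** (LRSSC). *Every solution of (1) obeys SEP if each $\ell$ satisfies at least one of the following conditions:*
$$\mu_\ell\,\rho_\ell<\lambda; \tag{2}$$
$$\sigma_\ell>2\quad\text{and}\quad \mu_\ell\,(1+2\lambda N_\ell\sqrt{d_\ell})(2+3\lambda N_\ell)<\lambda(\sigma_\ell-2)^2; \tag{3}$$
$$\sigma_\ell>2,\quad\lambda\omega_\ell<2d_\ell\quad\text{and}\quad \mu_\ell\,(1+\lambda\omega_\ell)(2+\lambda\omega_\ell+2\lambda\sigma_\ell\sqrt{N_\ell})<\lambda(\sigma_\ell-2)^2. \tag{4}$$

Here is the idea of the proof, which is given in Section A. As in [1, 3], SEP follows once $\mu_\ell\|\nu_k^*\|<\lambda$. Dual feasibility says that the columns of $G$ have norm at most 1, which gives $\|\nu_k^*\|\lesssim1/\sigma$ for small $\lambda$. At an optimum, however, $G$ is an isometry on the row space of $Y$. This gives an exact equation linking the $k$th column of $G$ to its $k$th row. Solving it requires inverting a $d\times d$ matrix, and the constraint $\operatorname{tr}C=0$ bounds the norm of that inverse by $1+\|C\|_*-2d$.

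**Remark 1** (The earlier theorem). Theorem 1 of [1] assumes that
$$\mu_\ell(1+\lambda\sqrt{N_\ell})<\lambda\min_k\sigma_{d_\ell}(X^{(\ell)}_{-k})\quad\text{or}\quad \mu_\ell(1+\lambda)<\lambda\min_k r(\operatorname{conv}(\pm X^{(\ell)}_{-k})),$$
where $r$ is the inradius. Each implies (2): in Definition 4, take the $c$ of least $\ell_2$ or least $\ell_1$ norm. So (2) is a mild unification of the two, and the main gain lies in (3) and (4).

**Remark 2** (Size of the gain). For $\sigma\ge1$, both earlier conditions force $\lambda>\mu/\sigma$. Condition (3) holds at $\lambda=(2+o(1))\mu/\sigma^2$ when $\sigma\to\infty$ and $\mu m\sqrt d/\sigma^2\to0$.

For well-spread data, where $\sigma^2\asymp m/d$, condition (3) reaches the scale $\mu/\sigma^2$ when $\mu\lesssim d^{-3/2}$. If also $\omega\lesssim m/\sqrt d$, condition (4) reaches it when $\mu\lesssim d^{-1/2}$. The singular value condition of [1] needs this much incoherence as well.

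**Example 1** (The scale $2\mu/\sigma^2$ is optimal). Let $L\ge3$, and let $v_1,\dots,v_L\in\mathbb R^{L-1}$ be the unit vertices of a centered regular simplex. Let $X^{(\ell)}$ consist of $q\ge5$ copies of each of $v_\ell\otimes e_1,\dots,v_\ell\otimes e_d$. Then $\sigma^2=q$, and $\mu=1/(L-1)$ for every $\lambda$. Put
$$\lambda^\star=\frac{2\mu}{(1-\mu)\sigma^2}.$$
Section C.1 shows that every solution obeys SEP if $\lambda>\lambda^\star$, and none does if $\lambda<\lambda^\star$. For fixed $d$ and $\varepsilon>0$, condition (3) holds at $(1+\varepsilon)\lambda^\star$ once $L$ and $q$ are large. So Theorem 1 is asymptotically exact on this family, in every dimension $d$.

A positive weight is needed for every well-sampled dependent arrangement.

**Proposition 1** (A necessary condition). *Suppose all $\sigma_\ell\ge2$, and let $r_X=\operatorname{rank}X$. No solution of (1) obeys SEP if*
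$$\lambda\le\frac{\sum_\ell d_\ell-r_X}{N\sqrt{r_X}}.$$

### 3.2 Randomized Results

**Definition 6** (Random data). *The $L$ subspaces are independent and uniformly distributed among $d$-dimensional subspaces of $\mathbb R^n$. Each carries $m=N/L$ independent uniform unit vectors.*

Set
$$\lambda_0=\frac dm\sqrt{\frac{\log N}{n}},\qquad w=\frac m{\sqrt d}+d\sqrt{m\log N}.$$

**Lemma 2** (Singular value and slack bounds). *There are absolute constants $K_0$ and $K_1\ge2$ such that, if $m\ge K_0(d+\log N)$, then with probability at least $1-1/N$,*
$$\sigma_\ell^2\ge \frac m{2d}\quad\text{and}\quad\omega_\ell\le K_1w\qquad\text{for all }\ell.$$

**Lemma 3** (Incoherence bound [1, 3]). *For fixed $\lambda$, with probability at least $1-2/N$, every $\mu_\ell$ is at most $\sqrt{6\log N/n}$.*

**Theorem 2** (LRSSC for random data). *There are absolute constants $K,c>0$ with the following property. Suppose $n\ge Kd\log N$ and $m\ge K(d+\log N)$, and fix $\lambda$. With probability at least $1-3/N$, every solution obeys SEP in each of these cases:*

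1. *$160\lambda_0\le\lambda\le c\min\{d/w,\ 1/(\lambda_0w^2)\}$. This interval contains $[160\lambda_0,320\lambda_0]$ whenever $mn\ge Kd^4\log^2N$.*
2. *$\lambda\ge10\lambda_0\sqrt{m/d}$.*
3. *$\lambda\ge160\lambda_0$ and $n\ge Kd^2(d+\sqrt m)\log N$.*

*With probability at least $1-1/N$, no solution obeys SEP in each of these cases:*

4. *$Ld\ge2n$ and $\lambda\le\lambda_0/(2\sqrt{\log N})$.*
5. *$L\ge(nm)^4$ and $\lambda\le\lambda_0/10$.*

Up to constants, case 2 is Theorem 2 of [1]. Case 1 lowers that weight by a factor of order $\sqrt{m/d}$ and still allows $d\asymp n/\log N$. Under its sample size condition, case 4 shows that $\lambda_0$ is optimal up to $O(\sqrt{\log N})$. Case 5 shows that it is optimal up to an absolute constant when $L$ is large.

## 4 Graph Connectivity Problem

When a solution of (1) obeys SEP, its diagonal blocks solve the block problems. We therefore study one block.

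**Definition 7** (Splitting number). *Let $s(Y)$ be the minimum of $\operatorname{rank}Y_{\mathcal I}+\operatorname{rank}Y_{\mathcal J}-d$ over partitions of the columns into two families $\mathcal I,\mathcal J$, each linearly dependent. If there is no such partition, let $s(Y)=d$.*

Always $s\le d$. We have $s\ge1$ unless the block itself splits into two groups with independent spans. If the points are in general position, meaning that any $d$ of them are independent, then $s=d$.

**Theorem 3** (Connectivity). *If $\sigma\ge2$ and $\lambda\omega(Y)<2s(Y)$, then every solution of the block problem has a connected affinity graph.*

*Proof.* A disconnected solution $C$ has diagonal blocks in $\mathcal F(Y_{\mathcal I})$ and $\mathcal F(Y_{\mathcal J})$ for some partition, and both families are dependent. Lemma 1, applied to each block, gives $\|C\|_*\ge2(d+s)$. But Lemma A.4 below gives $\|C\|_*\le2d+\lambda\omega<2(d+s)$. ∎

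Zhang and Xia [6, Theorem 8] use $\operatorname{tr}C=0$ in a related count, which bounds the rank of an SSC solution in terms of its number of components.

**Corollary 1** (Exact clustering, deterministic data). *Suppose $s(X^{(\ell)})\ge1$ for all $\ell$, and $\sigma_{\min}:=\min_\ell\sigma_\ell>2$. Every solution of (1) clusters exactly whenever*
$$\frac{7\bar\mu}{(\sigma_{\min}-2)^2}<\lambda\le\frac1{2\max_\ell N_\ell\sqrt{d_\ell}}.$$

*Proof.* The two factors in (3) are at most $2$ and $7/2$, and $\lambda\omega_\ell\le1$. Apply Theorems 1 and 3. ∎

**Example 2** (Both penalties are needed). Let $Y$ contain three copies of each of three planar unit vectors at angles $0^\circ,60^\circ,120^\circ$, and let $X^{(\ell)}=v_\ell\otimes Y$ with $v_\ell$ as in Example 1. SSC represents each point by its own copies, so it splits every cluster. LRR violates SEP because the subspaces are dependent. Here $\sigma^2=9/2$, $s=1$ and $\bar\mu=1/(L-1)$. So for large $L$, LRSSC clusters exactly on an interval of weights.

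**Corollary 2** (Exact clustering, random data). *In cases 1–3 of Theorem 2, every solution clusters exactly, with the same probability, provided $\lambda\le cd/w$. In case 1 this proviso is automatic. If $n\ge Kd\log^2N$, then for every $m\ge K(d+\log N)$ these weights include an interval $[\lambda_1,2\lambda_1]$ with $\lambda_1>0$.*

## 5 Practical Issues

The program is unchanged, so the ADMM solver of [1] still applies. What changes is the tuning: the smallest safe weight decays like $1/m$, where the earlier guarantee suggested $1/\sqrt m$.

Conditions (3) and (4) are designed for small weights, and their range may end before that of (2) begins. The next bound limits the violation of SEP at any weight, including those in between.

**Proposition 2.** *Suppose $\sigma_\ell\ge\max\{2,\ 6\mu_\ell\sqrt{N_\ell}\}$ for all $\ell$. Then every solution of (1) satisfies*
$$\frac{\|C_{\rm off}\|_1}{\|C\|_1}\le15\max_\ell\frac{\mu_\ell}{(\lambda\sigma_\ell^2)^2}.$$

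## 6 Conclusion and Future Works

LRSSC separates sufficiently incoherent, well-sampled subspaces at a weight of about $2\mu/\sigma^2$, and this is optimal. At such weights it also keeps the clusters connected, so they can be read off the affinity graph without post-processing.

Several points remain open. We have not proved exact SEP throughout the gap between the new and old ranges, except in case 3 of Theorem 2. We do not know whether the condition $mn\gtrsim d^4\log^2N$ is needed. The admissible dimension in the random model is still of order $n/\log N$, and noisy data are not treated.

## References

[1] Y.-X. Wang, H. Xu, C. Leng. Provable subspace clustering: When LRR meets SSC. *NIPS*, 2013. Journal version: *IEEE Trans. Inf. Theory*, 2019. Numbering refers to the conference version.

[2] E. Elhamifar, R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE TPAMI*, 2013.

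[3] M. Soltanolkotabi, E. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[4] B. Nasihatkon, R. Hartley. Graph connectivity in sparse subspace clustering. *CVPR*, 2011.

[5] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, Y. Ma. Robust recovery of subspace structures by low-rank representation. *IEEE TPAMI*, 2013.

[6] Z. Zhang, Y. Xia. Minimal sample subspace learning: Theory and algorithms. arXiv:1907.06032.

[7] C. You, C.-G. Li, D. Robinson, R. Vidal. Oracle based active set algorithm for scalable elastic net subspace clustering. *CVPR*, 2016.

[8] Y. Wang, Y.-X. Wang, A. Singh. Graph connectivity in noisy sparse subspace clustering. *AISTATS*, 2016.

[9] R. Heckel, H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inf. Theory*, 2015.

[10] J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 2012.

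[11] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[12] R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 2010.

[13] V. de la Peña, S. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*, 1995.

[14] D. Alonso-Gutiérrez. On the isotropy constant of random convex sets. *Proc. AMS*, 2008.

---

# Supplementary Material

Section A proves Lemma 1 and Theorem 1. Section B proves the randomized results, and Section C proves the remaining claims.

## A Proof of Theorem 1 (the deterministic result)

### A.1 Optimality condition

The block problem minimizes a norm over a non-empty affine set. So strong duality holds and dual solutions exist. They form the sum of a compact set and a linear space, so the minimum in Definition 3 is attained. We move the diagonal of $\lambda S$ into $D$ and assume $\operatorname{diag}(S)=0$ throughout.

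Let $C=U\Sigma V^T$ be a compact SVD of a block solution, and let $\Lambda$ be any dual solution. Then
$$f(C)=\langle Y,\Lambda\rangle=\langle C,Y^T\Lambda\rangle=\langle C,G\rangle+\lambda\langle C,S\rangle .$$
This forces $\langle C,G\rangle=\|C\|_*$ and $C_{ij}S_{ij}=|C_{ij}|$ for all $i,j$. Since $\|G\|\le1$, the first equality gives
$$GV=U,\qquad G^TU=V. \tag{A.1}$$
Using $y_k=YCe_k$, we also get
$$y_k^T\nu_k=(V\Sigma V^T)_{kk}+\lambda\|Ce_k\|_1>0. \tag{A.2}$$
In particular $\nu_k^*\neq0$, and $y_k^T\nu_k$ is the same for all dual solutions.

The next lemma is a quantitative form of the blockwise certificate in [1].

**Lemma A.1.** *Let $\Lambda^{(\ell)}$ be dual feasible for $X^{(\ell)}$. Suppose $|x^T\nu|\le\tau$ for every $\ell$, every column $\nu$ of $\Lambda^{(\ell)}$ and every $x\in X\setminus X^{(\ell)}$. Then every solution of (1) satisfies*
$$(\lambda-\tau)\|C_{\rm off}\|_1\le\sum_\ell\big(F(X^{(\ell)})-\langle X^{(\ell)},\Lambda^{(\ell)}\rangle\big).$$

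*Proof.* Put $\Lambda=[\Lambda^{(1)},\dots,\Lambda^{(L)}]$. The diagonal blocks of $X^T\Lambda$ are $G_\ell+\lambda S_\ell+D_\ell$, and its other entries have magnitude at most $\tau$. The block diagonal matrix formed by the $G_\ell$ has norm at most 1. Hence
$$\langle X,\Lambda\rangle=\langle C,X^T\Lambda\rangle\le f(C)-(\lambda-\tau)\|C_{\rm off}\|_1.$$
Finally, $f(C)\le\sum_\ell F(X^{(\ell)})$, because the block solutions assemble into a feasible matrix. ∎

### A.2 Constructing a solution of least nuclear norm

*Proof of Lemma 1.* For feasible $C$,
$$\|C\|_*\ge\langle2P-I,C\rangle=2\operatorname{tr}(PC)-\operatorname{tr}C=2d.$$

For the upper bounds we subtract from $P$ a matrix $QTQ$ with $T=\operatorname{diag}(t)$. Matrices of this form are used for ellipsoid fitting in [10]. Since $\sum_jP_{kj}^2=p_k$, the map
$$t\mapsto\Big(\frac{\sum_jP_{kj}^2(1-t_j)}{1-2p_k}\Big)_{k\le m}$$
sends $[0,1]^m$ into $[0,2p]^m$. By Brouwer's theorem it has a fixed point $t\in[0,2p]^m$. For this $t$,
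$$(QTQ)_{kk}=(1-2p_k)t_k+\sum_jP_{kj}^2t_j=p_k.$$
So $C_0=P-QTQ$ is feasible. Since $QTQ\succeq0$ has trace $d$, we get $\|C_0\|_*=2d$.

Off the diagonal, $C_0$ agrees with $P+\Delta$, where $\Delta=T-QTQ=PT+QTP$. We have
$$\|\Delta\|_1\le m\|\Delta\|_F\le2pm\sqrt{2d}\le3pm\sqrt d.$$
Together with $\|P\|_1\le m\sqrt d$ and $\operatorname{tr}P=d$, this gives both $\ell_1$ bounds. ∎

### A.3 Bounding the dual certificates

Fix a block solution $C$, and write
$$Z=Y^T\Lambda^*=G+\lambda S+D,\qquad\delta=\|C\|_*-2d\ge0.$$
Note that $PZ=Z$ and $\|Ze_k\|\ge\sigma\|\nu_k^*\|$.

If $Yc=u$ and $c_k=0$, then $u^T\nu_k^*=c^TZe_k\le\|c\|+\lambda\|c\|_1$. Therefore
$$\|\nu_k^*\|\le\rho(Y). \tag{A.3}$$

To go further, write $P=OO^T$, where $O\in\mathbb R^{m\times d}$ has orthonormal columns. Set
$$\Gamma=GO,\qquad H=O^TGO,\qquad\Psi=O^TZO.$$

**Lemma A.2.** *We have $\Gamma^TG=O^T$ and $\Gamma^T\Gamma=I$. The matrix $H$ is symmetric positive definite, and $\|H^{-1}\|\le1+\delta$.*

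*Proof.* Let $B=U\Sigma U^T\succeq0$. By (A.1), $GC^T=B$ and $BG=C$. Feasibility gives $C^TO=O$, so $\Gamma=GC^TO=BO$. It follows that $\Gamma^TG=O^TC=O^T$, and then $\Gamma^T\Gamma=I$.

Thus $H=O^TBO\succeq0$. If $Hv=0$, then $\Gamma v=BOv=0$, so $v=0$. Since $\|G\|\le1$, we conclude that $0\prec H\preceq I$.

Let $\Pi$ be the projector onto the range of $B^{1/2}O$, and put
$$B_2=B-\Gamma H^{-1}\Gamma^T=B^{1/2}(I-\Pi)B^{1/2}\succeq0.$$
Then
$$\operatorname{tr}B_2=\|C\|_*-\operatorname{tr}H^{-1},\qquad \operatorname{tr}(B_2G)=\operatorname{tr}C-\operatorname{tr}(\Gamma H^{-1}O^T)=-d.$$
Since $|\operatorname{tr}(B_2G)|\le\operatorname{tr}B_2$, we obtain $\operatorname{tr}H^{-1}\le d+\delta$. All $d$ eigenvalues of $H^{-1}$ are at least 1, so none exceeds $1+\delta$. ∎

**Lemma A.3** (Main estimate). *Suppose $\sigma>2$ and $\|\Psi\|\le1+\|D\|+\lambda\gamma$ for some $\gamma\ge0$. Then for every $k$,*
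$$\|\nu_k^*\|\le\frac{(1+\delta)(2+\lambda\gamma+2\lambda\sigma\sqrt m)}{(\sigma-2)^2}.$$

*Proof.* Suppose first that $\lambda\sqrt m>1$. Since $\sigma_d(Y_{-k})^2\ge\sigma^2-1$, (A.3) gives $\|\nu_k^*\|\le2\lambda\sqrt m/\sqrt{\sigma^2-1}$, which implies the claim. So assume $\lambda\sqrt m\le1$.

*Step 1: the diagonal multiplier.* The $(k,k)$ entry of $QZ=0$ reads
$$(1-p_k)D_{kk}=-e_k^TQGe_k-\lambda\sum_{j\ne k}Q_{kj}S_{jk}.$$
Here $\|Qe_k\|^2=1-p_k$ and $\sum_{j\neq k}Q_{kj}^2=p_k(1-p_k)$. By Cauchy–Schwarz and $p_k\le\sigma^{-2}$,
$$|D_{kk}|\le\frac{1+\lambda\sqrt{mp_k}}{\sqrt{1-p_k}}\le\theta:=\sqrt{\frac{\sigma+1}{\sigma-1}}.$$

*Step 2: an identity for the $k$th column.* Let $o_k=O^Te_k$, so $\|o_k\|\le1/\sigma$. Multiply $Z=G+\lambda S+D$ on the left by $\Gamma^T$. Using $Z=OO^TZ$ and Lemma A.2,
$$HO^TZe_k=o_k+\lambda\Gamma^TSe_k+D_{kk}\Gamma^Te_k.$$
Next, $G^T=Z^T-\lambda S^T-D$ and $Z^Te_k=Z^TOo_k$, so
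$$\Gamma^Te_k=O^TG^Te_k=\Psi^To_k-\lambda O^TS^Te_k-D_{kk}o_k.$$
Substituting gives
$$HO^TZe_k=(1-D_{kk}^2)\,o_k+D_{kk}\Psi^To_k+\lambda\big(\Gamma^TSe_k-D_{kk}O^TS^Te_k\big). \tag{A.4}$$

*Step 3: taking norms.* The function $t\mapsto|1-t^2|+t(1+\theta+\lambda\gamma)$ is nondecreasing on $[0,\infty)$, because $1+\theta+\lambda\gamma\ge2$. At $t=\theta$ it equals
$$2\theta^2+\theta-1+\theta\lambda\gamma\le\theta^3(2+\lambda\gamma).$$
The rows and columns of $S$ have norm at most $\sqrt m$. So the last term of (A.4) has norm at most $(1+\theta)\lambda\sqrt m\le2\theta^3\lambda\sqrt m$. By Lemma A.2,
$$\sigma\|\nu_k^*\|\le\|O^TZe_k\|\le(1+\delta)\,\theta^3\Big(\frac{2+\lambda\gamma}\sigma+2\lambda\sqrt m\Big).$$
The claim follows from $\theta^3\le\theta^4\le\sigma^2/(\sigma-2)^2$. ∎

**Lemma A.4.** *Let $\sigma\ge2$.*

*(a) For every $\lambda$, we have $\delta\le2\lambda m\sqrt d$ and $\|\Psi\|\le1+\|D\|+\lambda m$.*

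*(b) If $\lambda\omega<2d$, then $\delta\le\lambda\omega$ and $\|\Psi\|\le1+\|D\|+\lambda\omega$.*

*Proof.* (a) The first bound follows from $f(C)\le f(C_0)$, with $C_0$ from Lemma 1. The second follows from $\|S\|\le m$.

(b) Let $C_0$ attain the first minimum in Definition 5, and let $\beta$ be the value of the second. Then $\|C_0+ab^T\|_1\le\beta+\omega$ for all admissible $a,b$. Averaging over $\pm a$ gives $\|C_0\|_1\le\beta+\omega$.

Suppose $\|C\|_*\ge4d$. Then some $C'$ on the segment from $C_0$ to $C$ has $\|C'\|_*=4d$. By convexity and the optimality of $C$,
$$4d+\lambda\beta\le f(C')\le f(C_0)\le2d+\lambda(\beta+\omega).$$
This contradicts $\lambda\omega<2d$. Hence $\|C\|_*<4d$, and so $\|C\|_1\ge\beta$. Now $f(C)\le f(C_0)$ gives $\delta\le\lambda\omega$.

Next, $\langle Z,C_0\rangle=\langle\Lambda^*,Y\rangle=f(C)\ge2d+\lambda\beta$. For unit $a,b$ in the row space, it follows that
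$$2d+\lambda\beta+a^TZb\le\langle G+\lambda S+D,\ C_0+ab^T\rangle\le(2d+1)+\lambda(\beta+\omega)+\|D\|.$$
Maximizing over $a,b$ gives the bound on $\|\Psi\|$. ∎

### A.4 Dual separation condition

Each condition of Theorem 1 implies $\mu_\ell\max_k\|\nu_k^*\|<\lambda$:

- For (2), use (A.3).
- For (3), use Lemma A.4(a) and Lemma A.3 with $\gamma=m$, together with $\sigma\le\sqrt m$.
- For (4), use Lemma A.4(b) and Lemma A.3 with $\gamma=\omega$.

Apply Lemma A.1 to dual solutions that attain the $\mu_\ell$. We may take $\tau<\lambda$, and the right-hand side is zero. So $C_{\rm off}=0$. ∎

## B Proof of Theorem 2 (the randomized result)

Below, $\lesssim$ and $O(\cdot)$ hide absolute constants. An event is *likely* if it fails with probability at most $\eta N^{-2}$, where the absolute constant $\eta$ can be made as small as needed by enlarging the hidden constants. We use three published results.

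**(T1)** [11, Theorem 4.6.1]. Let $Y$ have $m$ independent columns uniform on $S^{d-1}$, and let $0<u\le m-d$. With probability at least $1-2e^{-u}$,
$$\Big\|\frac dmYY^T-I\Big\|\lesssim\sqrt{\frac{d+u}m}.$$

**(T2)** [12, Lemma 1 and the remark after it, rescaled]. Let $\xi_1,\dots,\xi_m$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|^2\le b$. With probability at least $1-4m^2e^{-u}$,
$$\Big\|\sum_i\xi_i\otimes\xi_i\Big\|\lesssim m\|\mathbb E\,\xi_1\otimes\xi_1\|+bu.$$

**(T3)** [13, Theorem 1]. Let $(y_i)$ be independent, let $(y_i')$ be an independent copy, and let the functions $h_{ij}$ take values in a Banach space. For an absolute constant $K'$ and all $t>0$,
$$\Pr\Big(\Big\|\sum_{i\ne j}h_{ij}(y_i,y_j)\Big\|\ge t\Big)\le K'\Pr\Big(K'\Big\|\sum_{i\ne j}h_{ij}(y_i,y'_j)\Big\|\ge t\Big).$$

### B.1 Singular value and $\ell_1$ slack

We prove Lemma 2. Identify a subspace with $\mathbb R^d$, so that $Y$ is $d\times m$. By (T1), for $K_0$ large it is likely that
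$$\Big\|\frac dmYY^T-I\Big\|\le\epsilon,\qquad\text{where }\epsilon\lesssim\sqrt{\frac{d+\log N}m}\ \text{ and }\ \epsilon\le\frac12. \tag{B.1}$$
This gives $\sigma^2\ge m/(2d)\ge4$.

Let $\kappa=\mathbb E|y_1^Tz|\le d^{-1/2}$ for a unit vector $z$. We compare both terms of $\omega$ with $\kappa dm$.

**The first term.** Put $h=\sup_{\|z\|=1}\|Y^Tz\|_1$. Symmetrization and contraction give $\mathbb Eh\le\kappa m+2\sqrt m$. Changing one column changes $h$ by at most 1. By the bounded differences inequality, it is likely that $h\le\kappa m+O(\sqrt{m\log N})$.

Take $O=Y^T(YY^T)^{-1/2}$, and write $a=Ou$, $b=Ov$ with $u,v$ unit vectors. Then $P+ab^T=Y^TA$, where
$$A=(YY^T)^{-1/2}(I+uv^T)O^T,\qquad\|A\|_F\le\sqrt{d+3}/\sigma.$$
By (B.1), $\sqrt m/\sigma\le(1+\epsilon)\sqrt d$. Hence
$$\|P+ab^T\|_1\le h\sum_j\|Ae_j\|\le h\sqrt m\,\|A\|_F\le h(1+\epsilon)(d+2)\le\kappa dm+O(w).$$
The last step uses $\kappa m\le m/\sqrt d$ and $\epsilon\kappa dm\lesssim d\sqrt{m\log N}$.

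The matrix $C_0$ of Lemma 1 has $\|C_0-P\|_1\le d+6d^{3/2}\lesssim w$. So the first term of $\omega$ is at most $\kappa dm+O(w)$.

**The second term.** Let $\phi(t)=\operatorname{sgn}(t)-\kappa dt$. Define $R_{ij}=\phi(y_i^Ty_j)$ for $i\ne j$, and $R_{ii}=0$. A feasible $C$ has zero diagonal and satisfies $\langle Y^TY,C\rangle=m$. So if $\|C\|_*\le4d$,
$$\|C\|_1\ge\sum_{i\ne j}\operatorname{sgn}(y_i^Ty_j)C_{ij}=\kappa dm+\langle R,C\rangle\ge\kappa dm-4d\|R\|.$$
It remains to show that the following bound is likely:
$$\|R\|\lesssim md^{-3/2}+\sqrt{m\log N}=w/d. \tag{B.2}$$
For $d=1$ we have $R=0$, so let $d\ge2$.

Let $\mathcal T$ be the integral operator with kernel $\phi(x^Ty)$ on $L^2(S^{d-1})$, with the uniform probability measure. Its squared Hilbert–Schmidt norm is $\mathbb E\phi(y_1^Ty_2)^2=1-\kappa^2d\le1$.

By the Funk–Hecke formula, $\mathcal T$ acts as a scalar on the spherical harmonics of each degree. The scalar vanishes in even degrees because $\phi$ is odd. It vanishes in degree 1 because $\mathbb E[t\phi(t)]=0$ for $t=y_1^Ty_2$. Each remaining degree has dimension at least $d(d-1)(d+4)/6\ge d^3/6$. Therefore $\|\mathcal T\|^2\le6/d^3$.

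Let $Y'$ be an independent copy of $Y$, and put $R'_{ij}=\phi(y_i^Ty_j')$ for all $i,j$. The diagonal of $R'$ has norm at most $1+\sqrt d\le2\sqrt m$. So by (T3) it suffices to prove (B.2) for $R'$.

The functions $\phi_j=\phi(\langle\cdot,y_j'\rangle)$ are i.i.d. in $L^2$. They have norm at most 1, and $\mathbb E\,\phi_j\otimes\phi_j=\mathcal T^2$. By (T2) and (T1), it is likely that
$$\Big\|\sum_j\phi_j\otimes\phi_j\Big\|\lesssim \frac m{d^3}+\log N,\qquad\|Y'\|^2\le\frac{3m}{2d}.$$

Condition on such a $Y'$. The rows of $R'$ are then i.i.d., with squared norm at most $2m+2\kappa^2d^2\|Y'\|^2\le5m$. Their second moment matrix is the Gram matrix of the $\phi_j$, whose norm equals $\|\sum_j\phi_j\otimes\phi_j\|$. A second use of (T2) shows that $\|R'\|^2\lesssim m^2/d^3+m\log N$ is likely.

This proves (B.2), and hence $\omega\lesssim w$. A union bound over the $L\le N$ blocks proves Lemma 2. ∎

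### B.2 Upper bound of the incoherence

We recall the proof of Lemma 3 from [1, 3]. A point $x$ outside $X^{(\ell)}$ is uniform on $S^{n-1}$ and independent of the vectors $\nu_k^*$ of that block. The spherical cap bound gives
$$\Pr(|x^T\nu_k^*|>t\|\nu_k^*\|)\le2e^{-nt^2/2}.$$
Take $t^2=6\log N/n$ and sum over at most $N^2$ pairs. ∎

### B.3 Sufficient weights

Work on the events of Lemmas 2 and 3. Set $c=1/(160K_1^2)$, and then take $K$ large. For every block,
$$\sigma\ge4,\qquad(\sigma-2)^2\ge \frac m{8d},\qquad\frac{\mu}{(\sigma-2)^2}<20\lambda_0,\qquad 2\sigma\sqrt m\le K_1w.$$

*Case 1.* We have $\lambda\omega\le cK_1d<2d$. The last inequality in (4) follows from
$$40\lambda_0(1+K_1\lambda w)^2\le80\lambda_0+80K_1^2\lambda_0w^2\lambda^2\le\frac\lambda2+\frac\lambda2.$$
If $mn\ge Kd^4\log^2N$, then
$$\lambda_0w=\sqrt{\frac{d\log N}n}+\frac{d^2\log N}{\sqrt{mn}}\le\frac2{\sqrt K}\le\frac c{320}.$$
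So the interval contains $[160\lambda_0,320\lambda_0]$.

*Case 2.* We have $\sigma_d(Y_{-k})\ge\frac12\sqrt{m/d}$. Also $\mu\sqrt m\le\frac14\sqrt{m/d}$ for $K\ge96$, and $\mu<\frac\lambda4\sqrt{m/d}$. Thus $\mu(1+\lambda\sqrt m)<\lambda\min_k\sigma_d(Y_{-k})$, which implies (2).

*Case 3.* By case 2, we may assume $\lambda\le10\lambda_0\sqrt{m/d}$. Condition (3) follows from
$$\frac{20\lambda_0}\lambda\big(2+7\lambda m\sqrt d+6\lambda^2m^2\sqrt d\big)\le\frac14+140\sqrt{\frac{d^3\log N}n}+1200\,\frac{d^2\sqrt m\log N}n<1.$$

### B.4 Insufficient weights

*Case 4.* On the event of Lemma 2, Proposition 1 applies. Since $r_X\le n\le Ld/2$, its threshold is at least $d/(2m\sqrt n)=\lambda_0/(2\sqrt{\log N})$.

*Case 5.* By Lemma 1, any feasible matrix obeying SEP has objective value greater than $2Ld$. We construct a feasible matrix with value at most $2Ld$.

Let $M=\lfloor\sqrt L\rfloor$. Then $M\ge n^2m^2$ and $N\le M^3$. Take one point from each of $M^2$ subspaces. These points are i.i.d. uniform on $S^{n-1}$. Divide them into $M$ groups of size $M$, and put
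$$t=\sqrt{\tfrac12\log M},\qquad\varrho=\frac t{4\sqrt n}\ge\frac1{10}\sqrt{\frac{\log N}n}.$$
For $K$ large, $n$ and $M$ exceed any given absolute constant, and $1\le t\le\sqrt n$.

We claim that the symmetric convex hull of each group contains the centered ball of radius $\varrho$. This is a standard type of inradius estimate [14, 3], and we include a proof. Write a uniform point as $x=g/\|g\|$ with $g$ standard Gaussian. For a fixed unit vector $z$,
$$\Pr(|x^Tz|\ge2\varrho)\ge\Pr(|g_1|\ge t)-\Pr(\|g\|>2\sqrt n)\ge2M^{-1/3}-e^{-n/2}\ge M^{-1/3}.$$
Take a $\varrho$-net of the sphere with at most $(12\sqrt n)^n$ elements. The probability that some net point $z$ has $|x^Tz|<2\varrho$ throughout a given group is at most
$$(12\sqrt n)^ne^{-M^{2/3}}\le e^{-n}.$$
Otherwise $\max_x|x^Tz|\ge\varrho$ for all unit $z$, which is the claim. It holds for all groups with probability at least $1-Me^{-n}\ge1-1/N$.

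For each data point $x_j$, choose $M-1$ groups that do not contain it. Represent $x_j$ in each of them with $\ell_1$ norm at most $1/\varrho$, and let $c_j$ be the average of these representations. Their supports are disjoint, so
$$\|c_j\|_1\le\frac1\varrho,\qquad\|c_j\|\le\frac1{\varrho\sqrt{M-1}}\le\frac1m.$$
The matrix $C=[c_1,\dots,c_N]$ is feasible. For $\lambda\le\lambda_0/10\le d\varrho/m$,
$$f(C)\le\sum_j\big(\|c_j\|+\lambda\|c_j\|_1\big)\le L+Ld\le2Ld.$$
This completes the proof of Theorem 2. ∎

### B.5 Proof of Corollary 2

Each block is almost surely in general position, so $s=d$. If $\lambda\le cd/w$, then $\lambda\omega_\ell<2d$ on the event of Lemma 2, and Theorem 3 applies.

Now suppose $n\ge Kd\log^2N$. If $m\ge d^3$, then $mn\ge Kd^4\log^2N$, and case 1 gives $\lambda_1=160\lambda_0$.

If $m<d^3$, then $w\le2d\sqrt{m\log N}$. Use case 2 with $\lambda_1=10\lambda_0\sqrt{m/d}$. For $K\ge(40/c)^2$,
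$$2\lambda_1=20\sqrt{\frac{d\log N}{mn}}\le\frac c{2\sqrt{m\log N}}\le\frac{cd}w.\qquad∎$$

## C Other Results and Proofs

### C.1 Proof of Example 1

For one block, $m=qd$ and $Y^TY=qP$. The matrix
$$C^\circ=\frac{qP-I}{q-1}=P-\frac Q{q-1}$$
is feasible and has value $2d+\lambda m$.

Put $\alpha=2/q+\lambda$. The matrix $\alpha Y$ has the same dual value, and it is dual feasible because
$$Y^T(\alpha Y)=(2P-I)+\lambda(qP-I)+(1+\lambda)I.$$
So both are optimal. By (A.2), every dual solution has $y_k^T\nu_k=\alpha$. Hence $\Lambda^*=\alpha Y$, which gives $\mu\le1/(L-1)$.

If $y_k=v_\ell\otimes e_i$, then $\sum_{\ell'}v_{\ell'}=0$ gives
$$\sum_{\ell'\ne\ell}(v_{\ell'}\otimes e_i)^T\nu_k=-y_k^T\nu_k=-\alpha. \tag{C.1}$$
Thus $\mu=1/(L-1)$. The inequality $\lambda>\lambda^\star$ is equivalent to $\mu\alpha<\lambda$, and it gives SEP by Lemma A.1.

Conversely, suppose some solution of (1) obeys SEP. Then the block diagonal matrix with blocks $C^\circ$ is also a solution. Apply Section A.1 to this solution, with $Y=X$. It is invertible, so (A.1) forces $G$ to be its polar factor, which is block diagonal.

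Hence $|x^T\nu_k|\le\lambda$ for every point $x$ outside the block of $k$. Equation (A.2) again gives $x_k^T\nu_k=\alpha$, so (C.1) holds. Therefore $\alpha\le(L-1)\lambda$, that is, $\lambda\ge\lambda^\star$. ∎

### C.2 Proof of Proposition 1

Adding columns cannot increase $\min\{\|c\|^2:Yc=y_k\}$. So the row space projector of $X$ has diagonal entries at most $1/4$. Lemma 1, applied to $X$, gives a feasible $C_0$ with
$$f(C_0)\le2r_X+2\lambda N\sqrt{r_X}\le2\sum_\ell d_\ell.$$
Lemma 1, applied to each block, shows that a feasible matrix obeying SEP has objective value greater than $2\sum_\ell d_\ell$. ∎

### C.3 Proof of Proposition 2

Fix a block and use the notation of Section A.3. Since $Z=PZ$,
$$\|Ze_k\|\le\|PGe_k\|+\lambda\sqrt m+|D_{kk}|\sqrt{p_k},\qquad|D_{kk}|\le1+|Z_{kk}|\le1+\sqrt{p_k}\,\|Ze_k\|.$$
Put $g_k=\|PGe_k\|+\sqrt{p_k}$, so that $\sum_kg_k^2\le4d$. Suppose $\mu>0$. Using $p_k\le1/4$ and $6\mu\sqrt m\le\sigma$,
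$$\|\nu_k^*\|\le\frac4{3\sigma}(g_k+\lambda\sqrt m)\le\frac{4g_k}{3\sigma}+\frac\lambda{4\mu}.$$

Take a dual solution attaining $\mu$, and multiply its $k$th column by $t_k=\min\{1,\lambda/(2\mu\|\nu_k^*\|)\}$. The result is dual feasible, and its inner products with outside points have magnitude at most $\lambda/2$.

By (A.2), $0<y_k^T\nu_k=y_k^T\nu_k^*\le\|\nu_k^*\|$. So the loss in dual value is at most
$$\sum_k(1-t_k)\|\nu_k^*\|=\sum_k\Big(\|\nu_k^*\|-\frac\lambda{2\mu}\Big)_+\le\sum_k\Big(\frac{4g_k}{3\sigma}-\frac\lambda{4\mu}\Big)_+\le\frac{64\mu d}{9\lambda\sigma^2}.$$
The last step uses $(x-y)_+\le x^2/(4y)$ for $y>0$. If $\mu=0$, no rescaling is needed and there is no loss.

Lemma A.1 with $\tau=\lambda/2$ now gives
$$\|C_{\rm off}\|_1\le15\sum_\ell\frac{\mu_\ell d_\ell}{\lambda^2\sigma_\ell^2}.$$
The proposition follows from $d_\ell\le N_\ell/\sigma_\ell^2$ and $\|C\|_1\ge N$. ∎
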